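# ON THE NUMBER OF SWITCHING PATHS POLYHEDRA

Claude

*Autonomous unpublished manuscript*

We ask how many members are needed to determine a switching family on $n$ elements, and how many switching paths polyhedra there are. Every modular switching family of distinct $0,\pm1$-vectors is shown to consist of the source–sink paths of an acyclic digraph with at most $2n+2$ nodes, and every submodular right-hand side is a path length. Hence $2n^2+1$ members determine the system, this bound is sharp, and the polyhedron has an extended formulation of size $O(n^2)$. For Hoffman's $0,1$ covering systems with right-hand side 1, the number of minimal paths needed to generate the others is $\Theta(4^{n/5})$ in the worst case, and the number of polyhedra is $2^{2^{2n/5+O(\log n)}}$.

## 1. Introduction

Take a digraph with a source, a sink and a set $U$ of $n$ further nodes. Let the rows of $F$ be the incidence vectors on $U$ of its source–sink paths. Then

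$$\{x\in\mathbf R^U:\ x\ge0,\ Fx\ge1\}\tag{1.1}$$

is an integer polyhedron, and if the digraph is acyclic, so is

$$\{x\in\mathbf R^U:\ Fx\le1\}.\tag{1.2}$$

Hoffman [5] showed that for (1.1) the digraph can be replaced by one axiom: two paths that meet can be switched. Starting from the alternating vectors that describe path-closed sets [3], Gröflin [4] extended switching to $0,\pm1$-vectors, where entries may cancel. He obtained two classes of totally dual integral systems. The *submodular* switching families give covering systems such as (1.1), and the *modular* ones give packing systems such as (1.2).

A digraph is specified by $O(n^2)$ bits, but the axioms mention no digraph. How much more information can a switching family hold? We answer this for all modular families, and for Hoffman's families with right-hand side 1.

In the modular case there is always a digraph, whatever cancellations occur. Its nodes are the signed elements, and the right-hand side is a sum of edge lengths. In Hoffman's case the information is exponential, and we determine the number of generators required up to a constant factor: its order is $4^{n/5}$.

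The closest earlier result for modular families is in the proof of Lemma 4.1 of [4]. A digraph is constructed there when all members conform to one sign pattern, so that nothing cancels. We remove this assumption. Our last step, from an exchange identity to edge lengths, is due to Çela, Klinz, Lendl, Woeginger and Wulf [2] and to Matuschke [7].

Hoffman's families are now called *abstract networks*, and algorithms access them through an oracle [7, 8]. Kappmeier, Matuschke and Peis [6] gave an example showing that they can differ from ordinary networks. We know of no earlier estimate of their number. Our upper bound adapts the path tree with which Morrison and Scott [9] counted induced paths in graphs, and grows it from both ends of a path.

Section 2 contains the definitions and the theorems. Section 3 gives applications and the extremal examples. The lemmata are collected in section 4, and the proofs are completed in section 5.

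## 2. Switching families and their generators

Let $U=\{1,\dots,n\}$. A *letter* is a signed element $+j$ or $-j$. A *word* is a sequence of letters, possibly empty, in which no element occurs twice. A word $a$ defines a vector $f(a)\in\{0,\pm1\}^U$, with positive support $s^+(a)$, negative support $s^-(a)$ and linearly ordered support $s(a)$. For $j\in s(a)$, let $[aj]$ be the part of $s(a)$ up to $j$, and $[ja]$ the part from $j$ on. Both include $j$. A *family* is a set of words with distinct vectors, and $F$ is the matrix having these vectors as rows.

**Definition 2.1** [4]. A family is a *switching family* if, to any members $a,b$ and any $j\in s(a)\cap s(b)$, members $c=ajb$ and $d=bja$ are assigned such that

$$s(c)\cap s(a)\cap s(b)\subseteq[aj]\cup[jb],\tag{2.1}$$
$$s^*(c)\cap[bj]\subseteq s^*(a)\quad\text{for }*=+,-,\tag{2.2}$$
$$s^*(c)\cap[ja]\subseteq s^*(b)\quad\text{for }*=+,-,\tag{2.3}$$
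$$s(c)\cap s(d)\subseteq s(a)\cap s(b),\tag{2.4}$$

and such that the conditions (2.1)′–(2.3)′, obtained on replacing $(a,b,c)$ by $(b,a,d)$, hold as well.

The family is *submodular* if always $f(c)+f(d)\le f(a)+f(b)$, and *modular* if equality always holds. A real function $r$ on the family is *submodular* if always $r(c)+r(d)\le r(a)+r(b)$, and *supermodular* if $-r$ is submodular.

Theorem 2.8 of [4] shows that, for integer $r$, the following systems are totally dual integral, also after integer bounds on the variables are added:

$$P_1=\{x\ge0:\ Fx\ge r\},\qquad\text{family submodular, } r\text{ supermodular};$$
$$P_2=\{x:\ Fx\le r\},\qquad\text{family modular, } r\text{ submodular}.$$

Repeated rows are permitted in [4], but excluding them loses no polyhedron. One keeps a copy with the strongest right-hand side and uses it whenever that row is the result of a switch. This preserves the axioms, which do not involve the orders of $c$ and $d$.

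Suppose all letters are positive and the family is submodular. Then $s(ajb)\subseteq s(a)\cup s(b)$, and (2.1)–(2.3) give Hoffman's condition

$$s(ajb)\subseteq[aj]\cup[jb].\tag{2.5}$$

Conversely, a family of positive words with (2.5) is a submodular switching family [4, 3.1]. We call it a *Hoffman family*. It is a *Hoffman clutter* if its words are nonempty and no support contains another. Unless the polyhedron (1.1) of a Hoffman family is empty, the members with minimal support form a Hoffman clutter defining the same polyhedron.

**Definition 2.2.** A subfamily $B$ *generates* a modular switching family if no proper subfamily containing $B$ is a modular switching family, for any choice of the switches. Generation of a Hoffman clutter is defined in the same way, using Hoffman clutters.

The *digraph $G$ of a family* has as nodes a source $\sigma$, a sink $\tau$ and the letters that occur in members. Its edges are the pairs of consecutive terms of the sequences $\sigma a\tau$, where $a$ is a member. We identify a $\sigma$–$\tau$ path with the sequence of its inner nodes.

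Our results are the following.

**Theorem 2.3.** *The digraph $G$ of a modular switching family is acyclic, and its $\sigma$–$\tau$ paths are exactly the members. For every submodular $r$ there are edge lengths $\ell$, integer if $r$ is integer, such that $r(a)$ is the length of the path $a$ for every member $a$.*

**Theorem 2.4.** a) *Every modular switching family on $U$ has a generating subfamily $B$ with $|B|\le2n^2+1$ such that each submodular function is determined by its values on $B$. For the latter property the bound is best possible.*

b) *Some modular switching families on $U$ need at least $n^2-1$ generators.*

c) *The number $M(n)$ of polyhedra (1.2) defined by modular switching families satisfies*
$$n^2-1\le\log_2M(n)\le2n^2+O(n\log n).$$

**Theorem 2.5.** *Let $n\ge10$.*

a) *Every Hoffman clutter on $U$ is generated by at most $2\cdot4^{(n+2)/5}<3.5\cdot4^{n/5}$ members.*

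b) *Some Hoffman clutters on $U$ need more than $4^{n/5}/10$ generators.*

c) *The number $H(n)$ of polyhedra (1.1) defined by Hoffman families satisfies*
$$\tfrac1{10}\,4^{n/5}\le\log_2H(n)\le(4n\log_2n)\,4^{n/5}.$$

## 3. Examples and applications

**3.1.** Theorem 2.3 gives a small description of every polyhedron of type $P_2$. Put $x_v=\pm x_j$ for the letter $v=\pm j$, and $x_\tau=0$.

**Corollary 3.1.** *Every polyhedron of type $P_2$ is the projection onto $x$ of the solution set of*

$$\pi_\sigma=\pi_\tau=0,\qquad \pi_u+x_v-\pi_v\le\ell(u,v)\quad\text{for all edges }(u,v)\text{ of }G.\tag{3.1}$$

*This system has at most $2n$ free auxiliary variables and $2n^2+2n+1$ inequalities.*

**Proof.** Summing (3.1) along a path $a$ gives $f(a)x\le r(a)$. Conversely, let $x\in P_2$. For each letter $v$, let $\pi_v$ be the maximum, over the $\sigma$–$v$ paths, of the sum of $x_u$ over the letters $u$ of the path, minus its length. The inequalities for edges entering a letter hold by this definition. Those for edges entering $\tau$ hold because every $\sigma$–$\tau$ path is a member.

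There are $2n(n-1)$ pairs of letters on different elements. Each carries at most one edge, since $G$ is acyclic. At most $4n+1$ edges meet $\sigma$ or $\tau$. ∎

The coefficients in (3.1) are $0,\pm1$. Given $G$ and $\ell$, the algorithm of Tardos [10] therefore optimizes over $P_2$ in strongly polynomial time, with or without bounds on $x$.

There is also a connection with coflow polyhedra [1], whose relation to switching is raised in Remark 5.1 of [4]. Identify $\sigma$ with $\tau$, so that the members become the directed cycles. Then $P_2$ arises from the coflow inequalities of this digraph by imposing $x_{-j}=-x_{+j}$.

**3.2.** Let $K$ consist of all $3^n$ words whose elements appear in increasing order. As in Example 2.4 of [4], let $ajb$ agree with $a$ below $j$, agree with $b$ above $j$, and have the entry $(f_j(a)+f_j(b))/2$ at $j$. This is a modular switching family. Its digraph has $2n$ letters and $2n^2+2n+1$ edges.

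A switch at equal signs preserves the multiset of edges of the two paths. A switch at opposite signs replaces four edges by two. Hence *any* edge lengths in the interval $[1,2]$ define a submodular function on $K$.

For $\ell\equiv1$ we get $r(a)=|s(a)|+1$. If $a$ is nonempty, the point $(1+1/|s(a)|)f(a)$ satisfies the inequality of $a$ with equality and all others strictly. So the polyhedron of Corollary 3.1 can have $3^n-1$ facets.

**3.3.** Split $U$ into $U_1=\{1,\dots,\lfloor n/2\rfloor\}$ and $U_2=U\setminus U_1$. Take the empty word, all one-letter words, and an arbitrary set of two-letter words that begin in $U_1$ and end in $U_2$.

Under the rule of 3.2, a switch at equal signs returns the two given words. A switch at opposite signs returns words with at most one letter. We therefore have a modular switching family. There are $4|U_1||U_2|\ge n^2-1$ two-letter words to choose from. The vector of such a word lies in (1.2) exactly when the word is not chosen, so different choices give different polyhedra.

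**3.4.** The extremal Hoffman clutters contain paths that traverse a layered digraph twice. Let $k=\lfloor n/5\rfloor\ge2$. Label $5k$ elements of $U$ by the pairs $(i,\alpha)$, with *layer* $i\in\{1,\dots,k\}$ and $\alpha\in\{1,\dots,5\}$. In set operations we identify positive words with their supports.

A *run* is a word $(h,\alpha_h)(h+1,\alpha_{h+1})\dots(i,\alpha_i)$ in which consecutive $\alpha$'s differ. A *short word* is a run from layer 1 to layer $k$.

Let $\Omega$ be the set of sequences $w\in\{1,\dots,5\}^{k-1}$ in which consecutive terms differ. For $w\in\Omega$ put

$$X(w)=(1,w_1)(2,w_2)\dots(k-1,w_{k-1}),\qquad Y(w)=(2,w_1)(3,w_2)\dots(k,w_{k-1}).$$

These are disjoint runs. Their concatenation $L(w)=X(w)Y(w)$ is a *long word*.

**Proposition 3.2.** *For every $W\subseteq\Omega$, the short words together with the words $L(w)$, $w\in W$, form a Hoffman clutter $C_W$. Different sets $W$ give different polyhedra (1.1).*

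**Proof.** A run that starts in layer 1 and is contained in $L(w)$ is a prefix of $X(w)$. Indeed, it starts at $(1,w_1)$, and it cannot pass from $(i,w_i)$ to $(i+1,w_i)$. So $L(w)$ contains no short word and no other long word. Short words have $k$ elements and long words have $2k-2\ge k$. Hence no member contains another.

We need two observations.

(A) *If $p$ is a run from layer 1 to a layer below $k$, and $p$ is not a prefix of $X(w)$, then $p\cup Y(w)$ contains a short word.* For $p$ has an element $(h,\alpha)$ with $\alpha\ne w_h$. Follow $p$ up to this element, and then follow $Y(w)$ from $(h+1,w_h)$.

(B) *If $q$ is a run from a layer above 1 to layer $k$, and $q$ is not a suffix of $Y(w)$, then $X(w)\cup q$ contains a short word.* For $q$ has an element $(h+1,\alpha)$ with $\alpha\ne w_h$. Follow $X(w)$ up to $(h,w_h)$, and then follow $q$ from $(h+1,\alpha)$.

Now let $j$ lie in members $a$ and $b$, and put $S=[aj]\cup[jb]$. Call $j$ *late in $a$* if $a=L(w)$ and $j\in Y(w)$. Otherwise $[aj]$ is a run starting in layer 1. Call $j$ *early in $b$* if $b=L(w')$ and $j\in X(w')$. Otherwise $[jb]$ is a run ending in layer $k$. There are four cases.

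- If $j$ is neither late in $a$ nor early in $b$, then $S$ is a short word.
- If $j$ is early in $b$ but not late in $a$, then either $[aj]$ is a prefix of $X(w')$ and $S=b$, or (A) applies.
- If $j$ is late in $a$ but not early in $b$, then either $[jb]$ is a suffix of $Y(w)$ and $S=a$, or (B) applies.
- If $j$ is both, then $S\supseteq X(w)\cup Y(w')$. Either $w=w'$ and $S\supseteq a$, or (A) applies to $X(w)$ and $Y(w')$.

In each case $S$ contains a member of $C_W$, which proves (2.5).

Finally, the incidence vector of $U\setminus L(w)$ lies in the polyhedron of $C_W$ exactly when $w\notin W$. ∎

Since $k\ge(n-4)/5$, we have

$$|\Omega|=5\cdot4^{k-2}\ge5\cdot4^{-14/5}\cdot4^{n/5}>4^{n/5}/10.\tag{3.2}$$

**3.5.** The restriction to right-hand side 1 in Theorem 2.5 c) cannot be dropped.

**Proposition 3.3.** *For $n\ge2$, Hoffman families with integer supermodular $r$, $0\le r\le n$, define at least $2^{2^{\lfloor n/2\rfloor}}$ polyhedra of type $P_1$.*

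**Proof.** Let $k=\lfloor n/2\rfloor$. Use elements $y_1<\dots<y_k<z_1<\dots<z_k$, with all words increasing. The members are:

- the empty set, with $r=0$;
- the *transversals*, which contain exactly one of $y_i,z_i$ for each $i$, with arbitrary values $r\in\{0,1\}$;
- the *bridged* sets $S$, in which some $y_i$ is immediately followed by $z_i$, with $r(S)=|S|$.

Let $a,b$ share the element $j=y_h$; the case $j=z_h$ is symmetric under reversal. We claim that $S=[aj]\cup[jb]$ contains a member $c$ with

$$r(c)-|S|\ge r(b)-|b|.\tag{3.3}$$

If $b$ is bridged, so is $S$, and we take $c=S$. If $b$ is a transversal, the right side of (3.3) is at most $1-k$. If $S$ then contains a pair $y_i,z_i$, we obtain $c$ by deleting the at most $k-1$ elements between them. If $S$ contains no such pair and $|S|<k$, we take $c=\emptyset$. In the remaining case $S$ is a transversal with the same $z$'s as $b$, and we take $c=S=b$.

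The sizes of $S$ and $[bj]\cup[ja]$ add up to $|a|+|b|$. Adding (3.3) to its counterpart for $[bj]\cup[ja]$ therefore gives supermodularity.

The point that is 0 on a transversal $T$ and $n$ elsewhere lies in $P_1$ exactly when $r(T)=0$. So the polyhedron determines the values on all $2^k$ transversals. ∎

## 4. Cancellation and branching

Two words *clash* at $j$ if one contains $+j$ and the other $-j$. The axioms do not prescribe the outcome of a switch when there are clashes. They do prescribe it when there are none. Part (iii) of the next lemma extends (4.2) of [4], with the same argument.

**Lemma 4.1.** *In a modular switching family, let $j\in s(a)\cap s(b)$, $c=ajb$ and $d=bja$.*

(i) *Every letter of $c$ or $d$ is a letter of $a$ or $b$. Every letter common to $a$ and $b$ lies in both $c$ and $d$.*

(ii) *If $a$ and $b$ clash at $j$, then $j\notin s(c)$.*

(iii) *If $i\ne j$ and $f_i(a)=f_i(b)\ne0$, then $i$ precedes $j$ in $a$ if and only if it does so in $b$.*

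(iv) *If $a$ and $b$ have no clash, and $a=puq$, $b=p'uq'$ with $u$ the letter at $j$, then $c=puq'$ and $d=p'uq$.*

**Proof.** (i) Suppose $c$ contains $+i$ and neither $a$ nor $b$ does. Modularity forces $f_i(d)=-1$ and $f_i(a)=f_i(b)=0$, contrary to (2.4). The other sign and the word $d$ are treated alike. The second statement follows directly from modularity.

(ii) We have $j\in[bj]\cap[ja]$. By (2.2) and (2.3), a nonzero $f_j(c)$ would equal both $f_j(a)$ and $f_j(b)$.

(iii) By (i), $i$ lies in all four supports. By (2.1) and (2.1)′, it lies in both $[aj]\cup[jb]$ and $[bj]\cup[ja]$. This is the assertion.

(iv) By (i), only letters of $a$ and $b$ need be considered. A common letter lies in both $c$ and $d$. By (iii), it occurs exactly once in each of $puq'$ and $p'uq$.

Consider a letter of $a$ that is not in $b$. As there is no clash, its element is outside $s(b)$. By modularity the letter lies in exactly one of $c,d$. If it belongs to $p$, then (2.2)′ excludes $d$. If it belongs to $q$, then (2.3) excludes $c$. The letters of $b$ are treated symmetrically.

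Thus $c$ has the letters of $puq'$. By (iii), two letters have the same order in all members containing both. Comparison with $a$ and $b$ gives $c=puq'$, and likewise $d=p'uq$. ∎

The central step is that the two words in (iv) are members even if $a$ and $b$ clash elsewhere. They need not be the results of the switch of $a$ and $b$, so we reach them through a grid of switches without clashes.

**Lemma 4.2.** *Let $puq$ and $p'uq'$ be members of a modular switching family, where $u$ is a letter. Then $puq'$ and $p'uq$ are members, and every submodular $r$ satisfies*

$$r(puq)+r(p'uq')=r(puq')+r(p'uq).\tag{4.1}$$

**Proof.** i) We show that any two members $a,b$ containing $u$ are joined by a sequence of members containing $u$ in which consecutive terms have no clash.

Use induction on the number of clashes of $a$ and $b$. If they clash at $i$, let $c=aib$. By Lemma 4.1 (i) and (ii), $c$ contains $u$ and $i\notin s(c)$. If $c$ clashes with $a$ at $h$, the letter of $c$ at $h$ comes from $b$, so $a$ and $b$ clash at $h\ne i$. The same holds with $a$ and $b$ interchanged. Hence each of the pairs $a,c$ and $c,b$ has fewer clashes than $a,b$, and induction applies.

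ii) Let $p_huq_h$, $h=0,\dots,m$, be such a sequence from $puq$ to $p'uq'$. No element occurs, with whatever signs, both in some $p_h$ and in some $q_l$. This follows from Lemma 4.1 (iii), taking that element as $j$ and the element of $u$ as $i$. So all

$$a_{h,l}=p_huq_l,\qquad0\le h,l\le m,$$

are words. Moreover, $a_{h,l}$ has no clash with $a_{h+1,l+1}$, and $a_{h,l+1}$ has none with $a_{h+1,l}$.

If $a_{h,l}$ and $a_{h+1,l+1}$ are members, then so are $a_{h,l+1}$ and $a_{h+1,l}$, by Lemma 4.1 (iv). The words $a_{h,h}$ are members. By induction on $|h-l|$, all $a_{h,l}$ are members. This includes $a_{0,m}=puq'$ and $a_{m,0}=p'uq$.

iii) By Lemma 4.1 (iv), switching at $u$ takes each diagonal of a unit square of this grid to the other diagonal. Submodularity, applied in both directions, gives

$$r(a_{h,l})+r(a_{h+1,l+1})=r(a_{h,l+1})+r(a_{h+1,l}).$$

Summing over $0\le h,l<m$ yields (4.1). ∎

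We turn to a Hoffman clutter $C$. For a word $p$, let $N(p)$ be the set of elements $j$ such that $pj$ is a prefix of a member. For a member $a=j_1\dots j_m$ put

$$\beta_i=|N(j_1\dots j_{i-1})|.$$

Similarly, let $\beta_i^*$ be the number of elements $j$ such that $jj_{i+1}\dots j_m$ is a suffix of a member. For induced paths of a graph, the following estimate appears in the proof of Lemma 2.7 of [9].

**Lemma 4.3.** *Every member $a=j_1\dots j_m$ of a Hoffman clutter satisfies*

$$\sum_{i=1}^m(\beta_i-1)\le n-m\qquad\text{and}\qquad\sum_{i=1}^m(\beta_i^*-1)\le n-m.$$

**Proof.** Let $j,j'$ be different elements of $N(p)$. Then no member $b'$ with prefix $pj'$ contains $j$. Otherwise $j$ would follow $j'$ in $b'$. For a member $b$ with prefix $pj$, the set $[bj]\cup[jb']$ would then lie in $s(b')\setminus\{j'\}$ and contain a member, which is impossible in a clutter.

Consequently, an element of $D_i=N(j_1\dots j_{i-1})\setminus\{j_i\}$ lies in no member with prefix $j_1\dots j_i$. It therefore lies neither in $a$ nor in $D_h$ for $h>i$. So the $D_i$ are disjoint subsets of $U\setminus s(a)$, which is the first inequality. Reversing all words preserves (2.5) and gives the second. ∎

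Give a word $a$ the weight $\sum_{j\in s(a)}2^j$. Different supports have different weights, and a proper subset is lighter. Call a member $a=j_1\dots j_m$ *derived* if, for some $t$, a lighter member has the prefix $j_1\dots j_t$ and a lighter member has the suffix $j_t\dots j_m$. Call the other members *basic*.

**Lemma 4.4.** *The basic members generate $C$. Two Hoffman clutters on $U$ with the same basic words are equal.*

**Proof.** Let $C'\subsetneq C$ be a Hoffman clutter containing the basic members of $C$. The lightest word $a$ of $C\setminus C'$ is derived, and the two lighter members that witness this belong to $C'$. Switching them gives a member of $C'$ contained in $s(a)$. Since $C$ is a clutter, this member is $a$, a contradiction.

Now let $C\ne C'$ be Hoffman clutters with the same basic words. Choose a word $a=j_1\dots j_m$ of least weight that lies in exactly one of them, say in $C$. It is derived in $C$. So there are lighter members $b$ with prefix $j_1\dots j_t$ and $b'$ with suffix $j_t\dots j_m$, and both lie in $C'$.

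Switching $b$ and $b'$ at $j_t$ in $C'$ gives $a'\in C'$ with $s(a')\subseteq s(a)$. If the inclusion were proper, $a'$ would be lighter than $a$ and hence lie in the clutter $C$, which is impossible. So $s(a')=s(a)$.

It remains to compare the orders. For $h\le t$, the set $[bj_h]\cup[j_ha']$ lies in $s(a')$ and contains a member of $C'$. It therefore equals $s(a')$. Thus only $j_1,\dots,j_{h-1}$ can precede $j_h$ in $a'$. By induction on $h$, the word $a'$ begins with $j_1\dots j_t$. Symmetrically, using $b'$, it ends with $j_t\dots j_m$. Hence $a=a'\in C'$, a contradiction. ∎

## 5. Proof of the theorems

In Theorems 2.3 and 2.4 a) we may assume that the family is nonempty.

**Proof of Theorem 2.3.** We show by induction that every walk in $G$ starting at $\sigma$ is an initial segment of $\sigma a\tau$ for some member $a$. This holds for walks with one edge. Suppose it holds for a walk ending in the letter $u$, and extend the walk by an edge $(u,v)$. This edge occurs in $\sigma b\tau$ for some member $b$. By Lemma 4.2, the part of $a$ up to $u$, followed by the part of $b$ after $u$, is a member. It has the required initial segment.

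Every node can be reached from $\sigma$, and no member repeats a letter. So $G$ is acyclic, and its $\sigma$–$\tau$ paths are the members.

By Theorem 1 and Proposition 1 of [2], a function on the source–sink paths of an acyclic digraph that satisfies (4.1) is a length function. We recall the construction, which also shows integrality. For every node $v\ne\sigma$ fix a $v$–$\tau$ path $Z_v$, with $Z_\tau$ trivial. Denoting concatenation of paths by a dot, put

$$\ell(\sigma,v)=r\big((\sigma,v)\cdot Z_v\big),\qquad \ell(u,v)=r\big(Q\cdot(u,v)\cdot Z_v\big)-r(Q\cdot Z_u)\quad(u\ne\sigma),$$

where $Q$ is any $\sigma$–$u$ path. By (4.1), the second expression does not depend on $Q$. The lengths along a member $a$ therefore telescope to $r(a)$. ∎

**Proof of Theorem 2.4.** a) Suppose $G$ has $\nu\le2n$ letters. It has at most $2n(n-1)+2\nu+1$ edges. The edge incidence vectors of the members satisfy flow conservation at the $\nu$ letters. These equations are independent, because $G$ is connected. So the incidence vectors span a space of dimension at most

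$$2n(n-1)+\nu+1\le2n^2+1.$$

Let $B$ be a set of members whose incidence vectors form a basis of this space. By Theorem 2.3, a submodular function is linear in the incidence vector, so it is determined by its values on $B$. Every edge of $G$ lies on a member of $B$. A modular switching subfamily containing $B$ thus has the same digraph $G$, and by Theorem 2.3 it is the whole family.

For the family $K$ of 3.2, the solution space of the conservation equations has dimension exactly $2n^2+1$. The paths span it: adding a large multiple of the sum of all paths to any solution gives a nonnegative flow, which decomposes into paths. Hence the length functions on $K$ form a space of dimension $2n^2+1$. By 3.2, a nonempty open subset of this space consists of submodular functions. Fewer than $2n^2+1$ values cannot determine them.

b) Take the family of 3.3 with all admissible two-letter words. Deleting any one of these words leaves a modular switching family. So each belongs to every generating subfamily.

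c) The lower bound was shown in 3.3. For the upper bound, a family is determined by the edges of its digraph. After a topological order of the $2n$ letters is fixed, there are $2n^2+2n+1$ possible edges. Hence $M(n)\le(2n)!\,2^{2n^2+2n+1}$. ∎

**Proof of Theorem 2.5.** a) Put $T=4^{(n+2)/5}$. By Lemma 4.4, it suffices to show that there are at most $2T$ basic members. We use the inequality

$$\beta\le4^{(\beta+1)/5}\qquad\text{for all positive integers }\beta.\tag{5.1}$$

For $\beta\le4$ it is checked directly from $\beta^5\le4^{\beta+1}$, with equality at $\beta=4$. For larger $\beta$ it follows from $5/4<4^{1/5}$.

For a prefix $p=j_1\dots j_t$ of a member, put $\delta(p)=\beta_1\cdots\beta_t$. For a suffix $q=j_t\dots j_m$, put $\delta^*(q)=\beta_t^*\cdots\beta_m^*$. These numbers depend only on $p$ and $q$, respectively. Call a member *left-determined* if it is the lightest member having some prefix $p$ with $\delta(p)\le T$. Define *right-determined* members in the same way, using suffixes and $\delta^*$.

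i) *Every basic member is left-determined or right-determined.*

Let $a=j_1\dots j_m$ be basic. Let $t\ge1$ be least such that $a$ is the lightest member with the prefix $p=j_1\dots j_t$. Such a $t$ exists, since $t=m$ has this property. If $t=1$, then $\delta(p)\le n\le T$ by (5.1), and we are done.

If $t\ge2$, some lighter member has the prefix $j_1\dots j_{t-1}$. Since $a$ is basic, it is the lightest member with the suffix $q=j_{t-1}\dots j_m$. The product $\delta(p)\delta^*(q)$ has $m+2$ factors. By Lemma 4.3,

$$\sum_{i=1}^{t}(\beta_i+1)+\sum_{i=t-1}^{m}(\beta_i^*+1)\le2(n-m)+2(m+2)=2n+4.$$

Now (5.1) gives $\delta(p)\delta^*(q)\le4^{(2n+4)/5}=T^2$. So $\delta(p)\le T$ or $\delta^*(q)\le T$.

ii) *At most $T$ members are left-determined.*

For such a member $a$, let $p_a$ be its longest prefix with $\delta(p_a)\le T$. Then $a$ is the lightest member with prefix $p_a$. Hence the words $p_a$ are distinct.

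No $p_a$ is a proper prefix of another word $p_b$. Otherwise $p_a\ne a$, because $C$ is a clutter. The next longer prefix of $a$ would then have $\delta$-value

$$\delta(p_a)\,|N(p_a)|\le\delta(p_b)\le T,$$

contrary to the choice of $p_a$.

Build a random word by starting from the empty word and appending to the current word $p$ a uniformly chosen element of $N(p)$, as long as this set is nonempty. The process passes through $p_a$ with probability $1/\delta(p_a)\ge1/T$. These events are disjoint, so there are at most $T$ of them.

By symmetry, at most $T$ members are right-determined. This proves a).

b) By Proposition 3.2, deleting any long word from $C_\Omega$ leaves a Hoffman clutter. So every generating subfamily of $C_\Omega$ contains all long words, and (3.2) applies.

c) Proposition 3.2 gives $H(n)\ge2^{|\Omega|}$, and the lower bound follows from (3.2).

For the upper bound, every nonempty polyhedron counted by $H(n)$ is defined by a Hoffman clutter. By Lemma 4.4 and the proof of a), the clutter is determined by a list of at most $2T$ nonempty words. There are at most $3\cdot n!\le n^n$ positive words, including the empty one, which we use to pad the list. Therefore

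$$H(n)\le n^{2Tn}+1\le n^{4n\cdot4^{n/5}}.\qquad∎$$

**Remark 5.1.** The growth rate for the whole class $P_1$, with general right-hand sides or with negative entries, is not determined here. Proposition 3.3 shows that right-hand sides between 0 and $n$ already raise the constant $2/5$ to at least $1/2$. We do not know whether negative entries alone raise it.
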